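# On the Worst-Case Rate of Convergence of Random Search with a Learning Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devroye gave conditions under which random search with a learning memory converges, however the designer chooses the free trial points and manages the memory. We determine the rate of this convergence. Suppose that the random generator has no atoms and comes within $x$ of the minimum with probability asymptotic to $c_0x^\kappa$. Suppose also that the noise has bounded moments of order $t\ge2$ and that a positive fraction of the trials is free. For power-law schedules we give a formula for the exponent of the worst-case error, exact whenever it is positive. In the regime where moderate fluctuations of the noise limit the accuracy, the worst-case error probabilities tend to a Weibull tail of shape $\kappa+1$ with an explicit scale. In that regime we also find the almost sure rate with its exact constant. For $t>2$, the best guarantee from $T$ observations, over all schedules with a positive fraction of free trials, has order $T^{-1/(3\kappa+2)}$. The lower bounds use additive noise and an objective whose values are dense just above the minimum.

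## I. Introduction

Consider the minimization of a function $Q$ that can only be observed with noise. Building on Matyas [2] and Gurin [3], Devroye [1] introduced a class of random search algorithms that reuse old observations. Each iteration tries a random point, observes the current estimate again, or tries a point chosen freely by the designer with the help of a memory. The main theorem of [1] states conditions under which every member of the class converges. It gives no rate. Related convergence theorems appear in [4,5].

Rates are known for blind search, in which the trial points do not depend on the past. Dorea [6] found a Weibull limit for noiseless search. Chia and Glynn [7] obtained limit laws and the optimal division of a budget for noisy search. Zhou and Spall [8], extending [9], studied blind search with running averages and an acceptance threshold under subgaussian noise. They proved a Weibull limit of shape $\kappa$ in one regime and an almost sure upper bound in the other. Fackeldey and Schütte [10] allow adaptive proposals on a finite space and certify progress by repeated evaluation. We know of no earlier determination of the rate for Devroye's class.

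We first prove a finite-sample inequality for arbitrary schedules, which recovers Devroye's theorem. Under the assumptions summarized in the abstract, we then find the exact exponent, the worst-case limit law, the almost sure constant, and the optimal cost in observations.

The answers differ from those for blind search because of a ratchet. A slightly worse point is accepted when its value is underestimated. A new observation removes the underestimate, and a still worse point can then enter. A memory speeds this up, since rare underestimates can be collected and spent later. That re-evaluation can be harmful has been observed for evolutionary algorithms on bit strings [11,12]. Here we compute the greatest speed of the ratchet, including the effect of exhausting the stored underestimates.

## II. Problem Formulation

Let $B$ be a closed subset of a Euclidean space. An observation at $w\in B$ is a jointly measurable function of $w$ and an independent random seed. It equals $Q(w)+X$, where the noise $X$ has mean zero. We distinguish three kinds of environment.

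(i) The environment is $\mathcal E_t$, for $t\ge2$, if $\sup_wE_w|X|^t<\infty$.

(ii) It is *generalized gaussian* if there are $\sigma_0,L_0$ such that $\sup_wE_we^{sX}\le\exp\{s^2\sigma_0^2/(2(1-|s|L_0))\}$ whenever $|s|L_0<1$. It is then $\mathcal E_t$ for all $t$.

(iii) It is *additive* if the law of $X$ does not depend on $w$ and has finite positive variance.

Let $W$ have the distribution $G$ of the random generator. Put $q=\operatorname{ess\,inf}Q(W)$ and $F(x)=P\{Q(W)\le q+x\}$. We call $Q(w)$ the *value* of $w$. Two conditions will be used where stated.

**(C1)** $q$ is finite, $G$ has no atoms, and $F(x)\sim c_0x^\kappa$ as $x\downarrow0$, where $c_0,\kappa>0$.

**(C2)** The values of $Q$ are dense in $[q,q+h_0]$ for some $h_0>0$.

For a smooth nondegenerate interior minimum and a positive continuous sampling density, $\kappa$ is half the dimension. Given (C1), condition (C2) holds if $B$ is connected and $Q$ is continuous.

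## III. The Optimization Procedure

We restate the procedure of [1]. A *schedule* consists of positive integers $\lambda_n$ and probabilities $\alpha_n,\beta_n,\gamma_n$ with sum one. Independent variables $Z_n$ take the values $1,0,-1$ with these probabilities.

The state consists of a base triple $(W_n,Y_n,N_n)$ and a memory of further triples. Each triple gives a point, an average of observations at that point, and their number. All the points are distinct. Initially the memory is empty, $W_0$ has law $G$, and $Y_0$ averages $\lambda_0$ observations. Iteration $n$ has four steps.

1. Choose a candidate $W_n^*$. If $Z_n=1$, it is an independent *draw* from $G$. If $Z_n=0$, it is $W_{n-1}$. If $Z_n=-1$, the iteration is *free* and the designer chooses the candidate.
2. Average $\lambda_n$ new observations at $W_n^*$ to obtain $Y_n^*$. If the candidate already has a triple, the old and new observations may be *merged*. One always merges or never merges at the basepoint, and one always merges or never merges at stored points. Call the resulting triple $(W_n^*,\hat Y_n,\hat N_n)$.
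3. This triple becomes the base triple if $W_n^*=W_{n-1}$ (a *re-observation*), or if $W_n^*\ne W_{n-1}$ and $\hat Y_n<Y_{n-1}$ (a *switch*). Otherwise it is rejected.
4. Remove any old triple of $W_n^*$ from the memory. A rejected triple, or a base triple displaced by a switch, may be stored. Any stored triple may be dropped.

An *algorithm* $\mathcal A$ specifies the free candidates, the merging conventions and the management of the memory. Its rules are measurable, may be randomized, and do not anticipate the future. Suprema over $\mathcal A$ are taken for a fixed problem and schedule. They therefore include rules tailored to $Q$, as does the theorem of [1]. The cost up to time $n$ is $T_n=\sum_{j\le n}\lambda_j$.

## IV. Theorems on the Rate of Convergence

Write $\lambda_{[b,n]}=\min_{b\le j\le n}\lambda_j$ and $H(k)=\sum_{i=1}^ki^{1-t}$. All proofs are in the Appendix.

**Theorem 1.** *Let the environment be $\mathcal E_t$. There are $c,C>0$, depending only on the environment, with the following property. For every schedule and algorithm, all real $y$, all $0<\varepsilon\le1$ and all $1\le b'\le b\le n$,*

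$$
\begin{aligned}
P\{Q(W_n)>y+2\varepsilon\}\le{}&\exp\Big(-\sum_{j=b'}^b\beta_j\Big)+\exp\Big(-P\{Q(W)\le y\}\sum_{j=b}^n\alpha_j\Big)\\
&+R(b,1,\lambda_{[b',b]})+R(n,n-b+1,\lambda_{[b,n]}),
\end{aligned}\tag{1}
$$

*where*

$$R(n,k,\lambda)=C\,\frac nk\Big[e^{-c\lambda\varepsilon^2/k^2}+H(k)(k/\varepsilon)^t\lambda^{1-t}\Big].$$

*In a generalized gaussian environment the second term of $R$ may be omitted.*

The Appendix shows how both parts of Theorem 1 of [1] follow. For exact rates we use schedules of the kind given as examples in [1].

**(C3)** $\alpha_n\sim An^{-a}$, $\lambda_n\sim A'n^\delta$, $\gamma_n\to\gamma>0$, and $\beta_n\ge n^{-\nu}$ for large $n$. Here $A,A',\delta>0$, $0\le a<1$ and $\nu<1$.

Under (C3), $\beta_n$ has a limit $\beta\ge0$. Define

$$\zeta_1=\frac{1-a}\kappa,\qquad\zeta_2=\frac{\delta/2-a}{\kappa+1},\qquad\zeta_3=\frac{(\delta-a)(t-1)-1}{t+\kappa(t-1)},\tag{2}$$

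and $\zeta=\min(\zeta_1,\zeta_2,\zeta_3)$. The three exponents correspond to a shortage of draws, a ratchet driven by moderate errors, and a ratchet driven by outliers.

**Theorem 2.** *Assume (C1), (C3), $t\ge2$ and $\zeta>0$.*

*(i) In every $\mathcal E_t$ environment and for every $z<\zeta$,*

$$\sup_{\mathcal A}P\{Q(W_j)>q+j^{-z}\text{ for some }j\ge n\}\to0.$$

*(ii) If (C2) also holds, there is an additive $\mathcal E_t$ environment with mean $Q$ in which, for every $z>\zeta$,*

$$\sup_{\mathcal A}P\{Q(W_n)>q+n^{-z}\}\to1.$$

Our main result concerns the case in which $\zeta_2$ is the smallest exponent. Put

$$\theta=1-a-\kappa\zeta_2,\qquad r=\frac{\gamma(\gamma+\beta)}{2\gamma+\beta},\qquad u_n=\sigma\sqrt{\frac{\theta\log n}{2\lambda_n}},\qquad v_n=ru_n,$$

$$\varepsilon_n=\Big(\frac{(\kappa+1)v_n}{c_0\alpha_n}\Big)^{1/(\kappa+1)},\qquad\rho_n=\varepsilon_n\Big(\frac23\,\theta\log n\Big)^{1/(\kappa+1)}.\tag{3}$$

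The condition $0<\zeta_2<\min(\zeta_1,\zeta_3)$ is equivalent to

$$2a<\delta<2+2(1-a)/\kappa\quad\text{and}\quad t>2+2\theta/\delta.\tag{4}$$

**Theorem 3.** *Assume (C1), (C2), (C3) and (4). Let the environment be additive and $\mathcal E_t$, with noise variance $\sigma^2$. Then for every $y>0$,*

$$\lim_{n\to\infty}\ \sup_{\mathcal A}P\{Q(W_n)>q+y\varepsilon_n\}=\exp(-y^{\kappa+1}).\tag{5}$$

*Moreover, every algorithm satisfies*

$$\limsup_{n\to\infty}\frac{Q(W_n)-q}{\rho_n}\le1\quad\text{with probability one},\tag{6}$$

*and some algorithm attains equality with probability one.*

*The upper bound in (5), and (6), need neither (C2) nor additivity. They hold in every $\mathcal E_t$ environment whose variances are at most $\sigma^2$, where $\sigma>0$.*

**Remark.** The constants depend on the noise only through its variance. The moment threshold in (4) cannot be lowered: if $2\le t<2+2\theta/\delta$ is close to the threshold, then $0<\zeta_3<\zeta_2$, and Theorem 2(ii) gives a polynomially larger error.

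We next count observations. The schedule in part (ii) below need not be regular or monotone.

**Theorem 4.** *Assume (C1).*

*(i) Let the environment be $\mathcal E_t$ with $t>2$. Let $\alpha_n,\beta_n$ be positive constants and $\lambda_n\sim n^{2+2/\kappa}$. Then $T_n^{1/(3\kappa+2)}(Q(W_n)-q)^+$ is bounded in probability as $n\to\infty$, uniformly over all algorithms.*

*(ii) Assume (C2) and an additive environment. For every schedule with $\inf_n\gamma_n>0$, there are $c>0$ and an algorithm with empty memory such that, for all large $n$,*

$$P\{Q(W_n)>q+c\,T_n^{-1/(3\kappa+2)}\}\ge1/2.$$

*(iii) Let the environment be generalized gaussian. Let $\alpha_n$ be a constant in $(0,1)$, $\beta_n\sim(\log n)/n$ and $\lambda_n\sim n^{2/\kappa}\log^3n$. Then $(T_n/\log^3T_n)^{1/(\kappa+2)}(Q(W_n)-q)^+$ is bounded in probability as $n\to\infty$, uniformly over the algorithms whose free iterations never propose the current basepoint.*

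The exponent in (iii) is the optimal one for the blind search of [7].

As an example of Theorem 3, take $\kappa=1$, $\alpha_n=\beta_n=\gamma_n=1/3$ and $\lambda_n\sim n$. The theorem applies when $t>7/2$, with

$$\varepsilon_n\sim\Big(\frac\sigma{c_0}\Big)^{1/2}\Big(\frac{2\log n}{3n}\Big)^{1/4},\qquad\rho_n=\varepsilon_n\sqrt{\tfrac12\log n}.$$

## V. Conclusion

The freedom that [1] leaves to the designer has a definite price. Under the assumptions of Theorem 4, guaranteeing accuracy $\varepsilon$ for the whole class takes order $\varepsilon^{-(3\kappa+2)}$ observations. For generalized gaussian noise, making re-observations rare lowers this to $\varepsilon^{-(\kappa+2)}$ up to logarithms, with no other restriction on the free trials or the memory.

The lower bounds concern the guarantee for the class, and a particular design may do better. The extremal algorithms of Theorem 3 merge at stored points but not at the basepoint. We have not determined the constants for other merging conventions taken separately, or outside the regime (4).

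## VI. Appendix

Intervals of time are intervals of integers, and $\ell=\log n$. The positive constants $c,C$ may change from line to line. All upper bounds are uniform in the algorithm. After Lemma 2 we take $q=0$, except in the proof of Theorem 1. Put

$$\xi_j=Y_j^*-Q(W_j^*),\qquad e_j=\hat Y_j-Q(W_j^*),\qquad d_j=|e_j-\lambda_j\xi_j/\hat N_j|.$$

Thus $d_j$ is the error inherited from old observations, and it vanishes without merging. We have $|e_j|\le d_j+|\xi_j|$ and $d_j\le|e_j|+|\xi_j|$.

Let $V_j=\max(Y_j,Q(W_j))$. Let $\tau(i)$ be the time of the last switch or re-observation up to $i$, or $0$ if there is none.

**Lemma 1.** *For $i\le j$,*

$$V_j\le Q(W_i^*)+\sum_{l\in\{\tau(i)\}\cup[i,j]}|e_l|.\tag{7}$$

*Let $J_0$ be the set of re-observations in $(i,j]$. They cut $(i,j]$ into pieces. Let $J_1$ consist of the last switch of each piece that has one. Then*

$$V_j\le V_i+\sum_{l\in J_0}|\xi_l|+\sum_{l\in J_1}|e_l|.\tag{8}$$

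*Proof.* We have $Y_i\le\hat Y_i$ and $Q(W_i)=Y_i-e_{\tau(i)}$, and $W_i=W_i^*$ if $\tau(i)=i$. This gives (7) for $j=i$. A re-observation preserves the value, and a switch lowers $Y$. Hence $V_l\le V_{l-1}+|e_l|$ always, and (7) follows.

At a re-observation, $Y_l$ is a convex combination of $Y_{l-1}$ and $Q(W_{l-1})+\xi_l$, so $V_l\le V_{l-1}+|\xi_l|$. Within a piece $Y$ does not increase, and after its last switch $l$ the value is $Y_l-e_l$. So $V$ rises by at most $|e_l|$ across that piece. ∎

**Lemma 2.** *Let the environment be $\mathcal E_t$. Let $1\le b\le n$, $k=n-b+1$, $\lambda=\lambda_{[b,n]}$ and $0<w\le1$. Then*

$$P\Big\{\max_{b\le j\le n}\max(|e_j|,|\xi_j|)>w\Big\}\le Cn\big[e^{-c\lambda w^2}+\lambda^{1-t}w^{-t}\big].\tag{9}$$

*If $\lambda w^2\ge1$, then also*

$$E\sum_{j=b}^n\big[(|e_j|-w)^++(|\xi_j|-w)^+\big]\le Cnw\big[e^{-c\lambda w^2}+H(k)\lambda^{1-t}w^{-t}\big].\tag{10}$$

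*In a generalized gaussian environment the terms containing $t$ may be omitted.*

*Proof.* We use the reward-stack construction of bandit theory [13]. Attach an independent infinite sequence of seeds to each iteration. An iteration without merging opens a *record* and reads its observations from its own sequence. Later merges into that triple continue to read this sequence. The law of the search is unchanged.

At most $n+1$ records are opened by time $n$. Given the point of a record, its noise sums $U(N)$ form a centered random walk. When iteration $j$ uses the record,

$$e_j=U(\hat N_j)/\hat N_j,\qquad d_j=|U(\hat N_j-\lambda_j)|/\hat N_j.$$

Let $\Psi(\lambda,x)$ be the supremum, over all points, of $P\{\sup_{N\ge\lambda}|U(N)|/N>x\}$. Lemmas 2 and 3 of [1], the first of which rests on the Fuk–Nagaev inequality [14], give

$$\Psi(\lambda,x)\le Ce^{-c\lambda x^2/(1+x)}+C\lambda^{1-t}x^{-t},\tag{11}$$

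without the last term in the generalized gaussian case. Their requirement that $\lambda x^2$ exceed a constant is removed by enlarging $C$.

A union bound now gives (9). The $i$-th use of a record within $[b,n]$ has $\hat N_j\ge i\lambda$. Hence

$$E\,\#\{j\in[b,n]:|e_j|>x\}\le(n+1)\sum_{i=1}^k\Psi(i\lambda,x).$$

The same bound holds for $\xi_j$. Integrate over $x\ge w$, where $x^2/(1+x)\ge xw/2$, to obtain (10). ∎

Define the *marking started at time $i$* as follows. Mark the first $j>i$ with $Z_j=-1$. Skip the following iterations, up to and including the next one with $Z_j\ne1$. Then repeat.

**Lemma 3.** *Assume (C3) and fix $\eta>0$. For large $n$, the following has probability at least $1-n^{-2}$. For every starting time $i\in[n/2,n]$ and every interval $I\subset(i,n]$, the number of marks in $I$ is within $\eta|I|+\ell^2$ of $r|I|$.*

*Proof.* Give weight $\omega=(\gamma+\beta)/(2\gamma+\beta)$ to each mark, and weight $1-\omega$ to each iteration that ends a skip. The weight of $I$ differs from its number of marks by at most one. Given the past, the mean weight of iteration $j$ is $\omega\gamma_j$ or $(1-\omega)(\gamma_j+\beta_j)$. Both equal $r+o(1)$. By Azuma's inequality, a given pair $(i,I)$ fails with probability at most

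$$2\exp\{-(\eta|I|/2+\ell^2-1)^2/(2|I|)\}\le2e^{-\eta(\ell^2-1)}.$$

There are at most $n^3$ pairs. ∎

Put $I_n=[n-3n/\ell,n]$. On this interval $\alpha_j\sim\alpha_n$ and $\lambda_j\sim\lambda_n$. Under (4) write $u=u_n$, $v=v_n$ and $\rho=\rho_n$. Then $0<\theta<1$, and

$$m:=\varepsilon_n/v=n^{1-\theta+o(1)},\qquad x^*:=\delta(t/2-1)/\theta>1.$$

Let $D_x(i,j)$ count the $l\in(i,j]$ with $d_l>\sqrt x\,u$, and let $D_x$ count them over all of $I_n$.

**Lemma 4.** *Assume (C1), (C3), (4), and an $\mathcal E_t$ environment with variances at most $\sigma^2$. Fix $0<x<x^*$ and $\eta>0$. Then*

$$ED_x\le n^{1-\theta x+o(1)}.\tag{12}$$

*For large $n$, with probability at least $1-n^{-c}$, all $i,j$ with $n-2n/\ell\le i\le j\le n$ satisfy*

$$V_j\le\min(V_i,Q(W_i^*))+(1+\eta)\sqrt x\,v\,(j-i)+2\ell u\,D_x(i,j)+\eta\varepsilon_n.\tag{13}$$

*If $x>1$, this remains true without the term $2\ell uD_x(i,j)$.*

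*Proof.* Put $w=\sqrt x\,u$ and $\lambda=\min_{I_n}\lambda_j$. Consider one record, and let $N$ be its number of observations just before a use. That use contributes to $D_x$ only if $|U(N)|>w(N+\lambda)$.

At the $(i+1)$-th use in $I_n$ we have $N\ge i\lambda$. By (11), the uses with $N\ge\ell\lambda$ contribute in mean at most

$$\sum_{i=0}^n\Psi(\max(i,\ell)\lambda,w)\le n^{-\theta x^*+o(1)}.$$

At most $\ell+1$ uses in $I_n$ have $N<\ell\lambda$. For these, replace each noise $X$ by $X'=X1\{|X|\le\sqrt\lambda/\ell\}$. The probability that this changes one of the first $\ell\lambda$ noises is at most $n^{-\theta x^*+o(1)}$.

Let $\phi=2(1-\eta_1)w/\sigma^2$ with $0<\eta_1<1$. We have $\phi\sqrt\lambda/\ell\to0$, and $|EX'|\le C(\sqrt\lambda/\ell)^{1-t}=o(w)$. Thus, for large $n$,

$$Ee^{\pm\phi X'}\le1+o(\phi w)+(1+o(1))\phi^2\sigma^2/2\le e^{\phi w}.$$

With $U'$ the truncated sums, $\exp(\pm\phi U'(N)-\phi wN)$ are therefore supermartingales. Ville's maximal inequality gives

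$$P\{|U'(N)|>w(N+\lambda)\text{ for some }N\}\le2e^{-\phi w\lambda}=n^{-(1-\eta_1)\theta x+o(1)}.$$

Summing over the records and letting $\eta_1\downarrow0$ proves (12).

For (13), let $\Gamma=\sum_{l\in I_n}[(|e_l|-\ell u)^++(|\xi_l|-\ell u)^+]$. By (10),

$$E\Gamma\le u\,n^{1-\theta x^*+o(1)}=\varepsilon_nn^{-\theta(x^*-1)+o(1)}.$$

Fix a small $\eta_2>0$. Outside an event of probability at most $n^{-c}$, the following four statements hold.

- $\Gamma\le\varepsilon_n/\ell$, by Markov's inequality.
- Some $l\in[n-3n/\ell,n-2n/\ell]$ has $Z_l=0$, since $\beta_l\ge l^{-\nu}$.
- The conclusion of Lemma 3 holds with $\eta_2$.
- $\sum_{l\in I}\min(|\xi_l|,\ell u)\le\eta_2u|I|+\ell^4u$ for all intervals $I\subset I_n$. Indeed, each summand has conditional mean at most $\sigma/\sqrt{\lambda_l}=o(u)$, so Azuma's inequality bounds the failure probability for one $I$ by $e^{-\eta_2\ell^2}$.

Apply (8). Since $G$ has no atoms, draws are almost surely new points. So the $l\in J_1$ with $d_l>0$ are free iterations, and any two of them are separated by an iteration with $Z\ne1$. By induction, the $k$-th of them comes no earlier than the $k$-th mark started at $i$. Their number is thus at most $(r+\eta_2)(j-i)+\ell^2$. Also,

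$$d_l\le\sqrt x\,u+2\ell u\,1\{d_l>\sqrt x\,u\}+(d_l-2\ell u)^+,$$

and the last terms sum to at most $\Gamma$. Therefore

$$V_j\le V_i+\big(\eta_2+\sqrt x(r+\eta_2)\big)u(j-i)+2\ell uD_x(i,j)+C\ell^4u+2\Gamma.$$

Since $\tau(i)\in I_n$, (7) gives $V_i\le Q(W_i^*)+2\ell u+\Gamma$. As $\ell^4u=o(\varepsilon_n)$, (13) follows for small $\eta_2$. For $x>1$, (12) and Markov's inequality give $2\ell uD_x\le\varepsilon_n/\ell$ outside an event of probability at most $n^{-c}$. ∎

The next two lemmas assume (C1), (C2) and an additive environment. The variables $\xi_j$, $Z_j$ and the draws are then mutually independent, whatever the algorithm. Fix a countable set of points whose values are dense in $(0,h_0)$. To propose a *new point* with value in a given interval means to take the first suitable point of this set that has not been tried. In all our constructions the basepoint has nonnegative value almost surely.

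There are $c_1\in(0,h_0/4)$ and $p_0>0$ such that, for every batch size $\lambda_j$,

$$P\{\xi_j\ge0\}\ge p_0,\qquad P\{\xi_j<-2c_1/\sqrt{\lambda_j}\}\ge p_0.$$

For large batches this is the central limit theorem. For the finitely many other sizes, it holds with small $c_1$ because $\xi_j$ is centered and nondegenerate.

The *creeping rule* stores nothing and does not merge at the basepoint. At a free even $j$ with $Q(W_{j-1})\le h_0/2$, it proposes a new point whose value exceeds $Q(W_{j-1})$ by between $c_1/\sqrt{\lambda_j}$ and $2c_1/\sqrt{\lambda_j}$. At all other free iterations it re-observes.

Call an even $j$ *lucky* if $Z_{j-1}=Z_j=-1$, $\xi_{j-1}\ge0$ and $\xi_j<-2c_1/\sqrt{\lambda_j}$. These events are independent, with probabilities at least $\gamma_{j-1}\gamma_jp_0^2$.

**Lemma 5.** *Let $0<\varepsilon<h_0/2$. Use the creeping rule on $[b,n]$, and suppose that all draws there have value above $\varepsilon$. If $Q(W_{b-1})>\varepsilon$, or if the sum of $c_1/\sqrt{\lambda_j}$ over the lucky $j\in(b,n]$ exceeds $\varepsilon$, then $Q(W_n)>\varepsilon$.*

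*Proof.* Once the value exceeds $\varepsilon$, so does that of every later candidate. If it never exceeds $\varepsilon$, no draw is accepted and the value is nondecreasing. At a lucky $j$ we then have $\hat Y_j<Q(W_{j-1})\le Y_{j-1}$, so the value rises by at least $c_1/\sqrt{\lambda_j}$. The total rise exceeds $\varepsilon$, a contradiction. ∎

The next lemma uses the memory. Assume also (C3), and fix $0<\eta<1$. For each $n$, take integers $K,M\ge1$ and numbers $0<w_1\le\dots\le w_M$. Define

$$g(s)=\ell^5/\sqrt{\lambda_n}\quad(s\le0),\qquad g(s)=g(s-1)+(1-\eta)rw_s\quad(1\le s\le M).$$

Let $L=\lceil\ell^6\rceil$. A *run* consists of $L+M$ consecutive iterations, with *ages* $-L+1,\dots,M$. Place $K$ consecutive runs so that the last ends at time $n$. A run is *alive at age $s$* if each of its draws at an age $i\le s$ has value above $g(i)$. These events do not depend on the algorithm and are independent for different runs.

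Let $\mu_s$ be the expected number of runs alive at age $s-1$, and put

$$\pi_s=\min_{j\in I_n}P\{-3w_s\le\xi_j\le-2w_s\}.$$

**Lemma 6.** *Suppose that $K(L+M)\le n/\ell$, $g(M)\to0$, $w_1\sqrt{\lambda_n}\to\infty$, and*

$$w_s\le g(s-1)/\ell^4,\qquad n\pi_s/M\ge\ell^8(1+\mu_s)\qquad(1\le s\le M).\tag{14}$$

*For large $n$ there is a rule for the iterations in $I_n$, merging at stored points but not at the basepoint, with the following property. From any initial state of nonnegative value, with probability at least $1-2n^{-2}$, every run alive at age $M$ ends at a basepoint of value at least $(1-1/\ell)g(M)$.*

*Proof.* Put $\eta'=\eta/8$.

*Filling the memory.* For each $s$, cut the interval with center $g(s-1)$ and radius $\ell^3w_s$ into cells of length $\eta'w_s$, discarding any remainder. There are at most $\ell^4$ cells of age $s$. By (14) they lie in $[5w_s,h_0)$.

Split the iterations of $I_n$ that precede the runs into consecutive pairs. Assign at least $n/(4M\ell^5)$ pairs to each cell. In a pair $(j-1,j)$ assigned to a cell of age $s$, the free proposals are a new point with value in $(0,w_s)$ at time $j-1$, and a new point with value in the cell at time $j$.

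Suppose that both iterations are free, $|\xi_{j-1}|\le w_s$, and $-3w_s\le\xi_j\le-2w_s$. Then $Y_{j-1}<2w_s\le\hat Y_j$, so the second triple is rejected. Store it, and store nothing else. The pairs succeed independently, each with probability at least $\gamma^2\pi_s/2$. By (14) and Chernoff's bounds, outside an event of probability $e^{-c\ell^2}$, the following hold for every $s$:

- each cell of age $s$ receives at least $\ell^2(1+\mu_s)$ triples;
- at most $\ell^2(1+\mu_s)$ runs are alive at age $s-1$.

*The rule in a run.* Let $Q_s$ be the value of the basepoint at age $s$. Up to age $0$, use the creeping rule, keeping the stored triples. Then start a marking.

Consider a mark of age $s$ at which the run is alive and $Q_{s-1}<g(s-1)$. Propose a stored point from a cell of age $s$ contained in

$$[Q_{s-1}+(1-6\eta')w_s,\ Q_{s-1}+(1-4\eta')w_s],\tag{15}$$

if there is one. At all other free iterations, re-observe. A run uses at most one triple at each age, so no cell runs out. A cell inside (15) exists whenever $Q_{s-1}\ge g(s-1)-3\ell^2w_s$.

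*Typical behavior.* Call $j$ *noisy* if $|\xi_j|>\eta'w_1$. By Chebyshev's inequality this has probability $o(1)$. By Hoeffding's inequality, outside a further event of probability $e^{-c\ell^2}$:

- each interval $I\subset I_n$ has at most $\eta'r|I|+\ell^2$ noisy iterations;
- the first $L$ iterations of each run contain at least $cL$ lucky ones.

Assume also the conclusion of Lemma 3, with tolerance $\eta'r$. By Lemma 5, $Q_0>g(0)$ in every run alive at age $0$.

Call a mark *clean* if it is not the first of its run and no iteration after the preceding mark, up to and including this one, is noisy. Each interval $I$ of positive ages contains at least

$$(1-2\eta')r|I|-2\ell^2-1\tag{16}$$

clean marks.

Between two marks the basepoint is re-observed without merging. At a clean mark $j$ of age $s$, the base triple therefore comes from one batch that is not noisy. Hence $Y_{j-1}\ge Q_{s-1}-\eta'w_s$. If a stored point is proposed there, the two merged batches have asymptotically equal sizes, so $e_j\le-(1-\eta')w_s+\eta'w_s$. By (15), $\hat Y_j\le Q_{s-1}-2\eta'w_s$. The point is accepted, and the value rises by at least $(1-6\eta')w_s$.

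*Following the curve.* We show by induction that, in a run alive at age $s\ge1$,

$$Q_s\ge g(s)-3\ell^2w_s.\tag{17}$$

Let $s^*$ be the last age in $[0,s]$ with $Q_{s^*}\ge g(s^*)$. We may suppose $s^*<s$. No draw is accepted in $(s^*,s]$, since it would put the value above $g$. So the value is nondecreasing there. By the induction hypothesis, every clean mark of age $i\in(s^*+1,s]$ raises it by at least $(1-6\eta')w_i$. Thus

$$Q_s-g(s)\ge\sum_{i=s^*+1}^sa_iw_i,$$

where $a_i=(1-6\eta')1\{i\text{ is a clean mark and }i>s^*+1\}-(1-8\eta')r$.

By (16), every tail sum $\sum_{i=i_0}^sa_i$ is at least $-3\ell^2$. Since the $w_i$ are positive and nondecreasing, summation by parts gives (17). The lemma follows from (17) at $s=M$ and (14). ∎

**Proof of Theorem 1.** Suppose that the following four events occur.

- Some $j\in[b',b]$ has $Z_j=0$.
- Some draw at a time $i\in[b,n]$ has value at most $y$.
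- $\max_{b'\le j\le b}|e_j|\le\varepsilon$.
- $\sum_{j=b}^n|e_j|\le\varepsilon$.

Then $\tau(i)\ge b'$, and (7) gives $Q(W_n)\le y+2\varepsilon$.

The first two terms of (1) bound the failure probabilities of the first two events, and (9) handles the third. Let $k=n-b+1$ and $w=\varepsilon/(2k)$. If the fourth event fails, then $\sum_{j=b}^n(|e_j|-w)^+>\varepsilon/2$, and we apply (10) and Markov's inequality. When $\lambda_{[b,n]}w^2<1$, the last term of (1) exceeds one for large $C$. ∎

To recover Theorem 1 of [1], recall its hypotheses for a noisy environment. There is a nondecreasing sequence $b_n\le n$ such that the sums of $\alpha_j$ and of $\beta_j$ over $[b_n,n]$ tend to infinity. With $k_n=n-b_n+1$, one has $\lambda_{[b_n,n]}/(k_n^2\log n)\to\infty$. In the $\mathcal E_t$ case, also $nk_n^t\lambda_{[b_n,n]}^{1-t}\to0$.

These conditions force $b_n\to\infty$. Since $H(k)\le k$, the bound (1) with $b=b_n$ and $b'=b_{b_n}$ tends to zero for every $y>q$.

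For almost sure convergence, [1] requires that the two sums outgrow $\log n$ and, in the $\mathcal E_t$ case, that the last sequence be summable. By the Borel–Cantelli lemma, each late window $[b_n,n]$ then contains a time with $Z_j=0$ and a draw of value at most $y$, and has $\sum|e_j|\le\varepsilon$. The windows of $n$ and of $b_n$ together supply the four events. The noiseless case is immediate from (7).

**Proof of Theorem 2.** By (2), the inequalities $z<\zeta_1$, $z<\zeta_2$ and $z<\zeta_3$ are respectively equivalent to

$$a+\kappa z<1,\qquad a+(\kappa+1)z<\delta/2,\qquad1+tz+(t-1)(a+\kappa z-\delta)<0.\tag{18}$$

(i) We may take $z>0$. Put $\varepsilon=n^{-z}/3$, $k=\lceil n^{a+\kappa z}\ell^2\rceil=o(n)$ and $w=\varepsilon/(k+1)$. Outside an event of probability at most $n^{-c}$:

- some $j\in[n/8,n/4]$ has $Z_j=0$;
- any $k$ consecutive iterations in $[n/4,n]$ include a draw of value at most $\varepsilon$;
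- $\sum_{n/8\le j\le n}(|e_j|-w)^+\le\varepsilon$.

The second statement fails with probability at most $ne^{-c\ell^2}$. The third follows from (10), (18) and $H(n)\le1+\ell$. By (7), every $j\in[n/2,n]$ then has $Q(W_j)\le\varepsilon+(k+1)w+\varepsilon=n^{-z}\le j^{-z}$. Sum the failure probabilities over $n=2^i$.

(ii) It suffices to treat $z$ slightly above $\zeta$. There are three cases, and the first two work for every additive noise.

If $z>\zeta_1$, use the creeping rule. With probability tending to one, $W_0$ and all draws up to time $n$ have value above $n^{-z}$. Apply Lemma 5.

If $\zeta_2<z<\zeta_1$, use the creeping rule and put $M=\lfloor n^{a+\kappa z}/\ell\rfloor$. With probability tending to one, the last $M$ iterations contain no draw of value at most $n^{-z}$, and at least $cM$ of them are lucky. Since $n^zM/\sqrt{\lambda_n}\to\infty$, Lemma 5 applies.

If $\zeta_3<z<\min(\zeta_1,\zeta_2)$, take a symmetric noise whose density is a constant multiple of $|x|^{-t-1}(\log|x|)^{-2}$ for large $|x|$. Its $t$-th moment is finite. Use Lemma 6 with the same $M$, with $K=1$ and $\eta=1/2$, and with

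$$w_s=\min(\bar w,\ g(s-1)/\ell^4),\qquad\bar w=4n^{-z}/(rM).$$

By (18), $\bar w\sqrt{\lambda_n}$ grows like a power of $n$, so $w_1=\ell/\sqrt{\lambda_n}$. The curve $g$ grows geometrically until $w_s=\bar w$, which takes $O(\ell^5)$ steps. Hence $g(M)\sim2n^{-z}$, and the run stays alive with probability $1-O(1/\ell)$.

It remains to check the second condition of (14). In a batch of size $\lambda=\lambda_j$, consider the event that

- a specified noise lies in $[-11w_s\lambda/4,\,-9w_s\lambda/4]$, and
- all the other noises exceed $-2w_s\lambda$, and their sum has modulus at most $w_s\lambda/4$.

These $\lambda$ events are disjoint, and each implies $-3w_s\le\xi_j\le-2w_s$. By Chebyshev's inequality, the second requirement holds with probability $1-o(1)$. Thus $\pi_s\ge c\lambda_n^{1-t}\bar w^{-t}\ell^{-2}$, and

$$n\pi_s/M\ge n^{1+tz+(t-1)(a+\kappa z-\delta)-o(1)}.$$

The exponent is positive because $z>\zeta_3$. Since $\mu_s\le1$, (14) holds. ∎

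**Proof of Theorem 3.** Put $f(z)=z^{2(\kappa+1)/3}$. Definition (3) gives

$$\alpha_nc_0\varepsilon_n^{\kappa+1}=(\kappa+1)v,\qquad\frac{\alpha_nc_0(z\rho)^\kappa\rho}{v\sqrt{f(z)}}=\theta\ell f'(z).\tag{19}$$

*Upper bound in (5).* Take $1<x<x^*$ and $0<\eta<y$. By Lemma 4, outside an event of vanishing probability, $Q(W_n)>y\varepsilon_n$ implies

$$Q(W_i^*)>(y-\eta)\varepsilon_n-(1+\eta)\sqrt x\,v(n-i)\qquad(n-2n/\ell\le i\le n).$$

The right side is positive only for $n-i=O(m)$. The probability that no draw violates these inequalities is at most

$$\exp\Big(-\sum_i\alpha_iF\big((y-\eta)\varepsilon_n-(1+\eta)\sqrt x\,v(n-i)\big)\Big).$$

By (C1) and (19), the sum tends to $(y-\eta)^{\kappa+1}/((1+\eta)\sqrt x)$. Let $x\downarrow1$ and $\eta\downarrow0$.

*Proof of (6).* We bound the expected time spent above each level, one level at a time. Fix $\bar z>1$ with $f(\bar z)<x^*$, an integer $p$, and $\eta>0$. Put $\Delta=\bar z/p$ and $z_h=h\Delta$.

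Let $\Omega_j$ be the event that (13) holds for all pairs of times in $[n-2n/\ell,j]$ and all $x=f(z_h)$ with $1\le h<p$. These events decrease in $j$, the event $\Omega_j$ depends only on the history up to $j$, and $P(\Omega_n)\ge1-n^{-c}$. Define

$$S(z,j_0)=\sum_{j_0\le j\le n}P\{\Omega_j,\ V_j>z\rho\}.$$

Fix $1\le h<p$, and put

$$x=f(z_h),\qquad k=\Big\lfloor\frac{\Delta\rho}{(1+2\eta)\sqrt x\,v}\Big\rfloor=n^{1-\theta+o(1)}.$$

Suppose that $j-k\ge n-2n/\ell$, that $\Omega_j$ holds, that $V_j>z_{h+1}\rho$, and that $2\ell uD_x(j-k,j)\le\varepsilon_n$. Since $\varepsilon_n=o(\rho)$, (13) shows that $V_{j-k}>z_h\rho$ and that every draw in $(j-k,j]$ has value above $z_h\rho$. This last event is independent of the history up to $j-k$. By (19), its probability is at most $n^{-\theta f'(z_h)\Delta/(1+2\eta)+o(1)}$.

Each iteration lies in at most $k$ of the windows $(j-k,j]$. So (12) gives

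$$\sum_jP\{2\ell uD_x(j-k,j)>\varepsilon_n\}\le\frac{2\ell uk\,ED_x}{\varepsilon_n}\le n^{1-\theta f(z_h)+o(1)}.$$

Consequently, for $j_0\ge n-2n/\ell$,

$$S(z_{h+1},j_0+k)\le S(z_h,j_0)\,n^{-\theta f'(z_h)\Delta/(1+2\eta)+o(1)}+n^{1-\theta f(z_h)+o(1)}.$$

Start from $S(z_1,n-2n/\ell)\le n$ and iterate. The shifts $k$ add up to $o(n/\ell)$. Hence $S(\bar z,n-3n/(2\ell))\le n^{1-\theta\chi+o(1)}$, where

$$\chi=\min_{0\le h<p}\Big[f(z_h)+\frac\Delta{1+2\eta}\sum_{h<l<p}f'(z_l)\Big].$$

The function $f'$ is monotone and integrable on $(0,\bar z]$. So $\chi\to f(\bar z)>1$ as $p\to\infty$ and $\eta\to0$. Choose $p$ and $\eta$ with $\chi>1$.

Now use Lemma 4 with a fixed $x\in(1,x^*)$. Outside an event of probability at most $n^{-c}$, if $V_j>(\bar z+\eta)\rho$ for some $j\in[n-n/\ell,n]$, then $V_i>\bar z\rho$ for all $i\in[j-m,j]$. This is because $vm=\varepsilon_n=o(\rho)$. Markov's inequality therefore gives

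$$P\Big\{\max_{n-n/\ell\le j\le n}V_j>(\bar z+\eta)\rho\Big\}\le2n^{-c}+\frac{n^{1-\theta\chi+o(1)}}m\le n^{-c'}$$

for some $c'>0$. Apply this along $n_{i+1}=n_i+\lfloor n_i/\log n_i\rfloor$. The corresponding intervals cover all large integers, $\rho_j\sim\rho_n$ on each of them, and $\sum_in_i^{-c'}<\infty$. The Borel–Cantelli lemma gives (6), since $\bar z+\eta$ can be taken arbitrarily close to one.

*Moderate deviations.* We use the following theorem of Rubin and Sethuraman [15]. Let $X_1,X_2,\dots$ be iid with mean zero and variance $\sigma^2>0$. If $s>0$ and $E|X_1|^t<\infty$ for some $t>2+s^2$, then

$$P\Big\{\frac1N\sum_{i\le N}X_i>s\sigma\sqrt{\frac{\log N}N}\Big\}\sim\frac{N^{-s^2/2}}{s\sqrt{2\pi\log N}}.$$

Apply it to the negated noise with $N=\lambda_j$ and $s^2$ near $2\theta x/\delta$. The moment condition becomes $x<x^*$. By monotonicity in $x$,

$$P\{\xi_j\le-2\sqrt x\,u\}=n^{-\theta x+o(1)},$$

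uniformly for $j\in I_n$ and $x$ in compact subsets of $(0,x^*)$. Subtracting the same estimate at $x\min(2,(1+x^*)/2)$ gives

$$P\{-3\sqrt x\,u\le\xi_j\le-2\sqrt x\,u\}\ge n^{-\theta x-o(1)},\tag{20}$$

uniformly for $x$ in compact subsets of $(0,1]$.

In both applications of Lemma 6 below, $cu\le w_s\le u$. Thus $w_1\sqrt{\lambda_n}\to\infty$, and the first condition of (14) holds.

*Lower bound in (5).* Take $K=1$, $w_s=(1-\eta)u$ and $M=\lceil(1+\eta)ym/(1-\eta)^2\rceil$. Then $g(M)\sim(1+\eta)y\varepsilon_n$. By (20),

$$n\pi_s/M\ge n^{\theta(1-(1-\eta)^2)-o(1)},$$

so Lemma 6 applies. By (19), the probability that the run is alive at age $M$ is

$$\exp\Big(-(1+o(1))\alpha_nc_0\sum_{s=-L+1}^Mg(s)^\kappa\Big)\to\exp\Big(-\frac{((1+\eta)y)^{\kappa+1}}{(1-\eta)^2}\Big).$$

Let $\eta\downarrow0$.

*Equality in (6).* Fix $0<\eta<1/5$. Take $K=\lfloor n^{\theta(1-2\eta)}\rfloor$, and define recursively

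$$f_s=f(g(s)/\rho),\qquad x_s=\max(\eta,f_{s-1}),\qquad w_s=\sqrt{x_s}\,u.$$

Let $M$ be the first $s$ with $f_s\ge1-4\eta$. Then $\eta\le x_s\le1-4\eta$ for $s\le M$. Also $M=n^{1-\theta+o(1)}$, so $K(L+M)\le n/\ell$ for large $n$.

The increments of $g/\rho$ are $(1-\eta)\sqrt{x_s}\,v/\rho$. By (19) and a Riemann sum, each run satisfies, uniformly in $0\le s\le M$,

$$-\log P\{\text{alive at age }s\}=\theta\ell\Big[\frac1{1-\eta}\int_0^{f_s}\min\big(1,\sqrt{x/\eta}\big)\,dx+o(1)\Big].\tag{21}$$

The integral lies between $f_s-\eta/3$ and $f_s$. Since $x_s\le f_{s-1}+\eta$, (21) and (20) give

$$\mu_s\le n^{\theta(1-x_s-2\eta/3)+o(1)},\qquad n\pi_s/M\ge n^{\theta(1-x_s)-o(1)}.$$

As $1-x_s\ge4\eta$, condition (14) holds.

We have $f_M\to1-4\eta$ and $(1-4\eta)/(1-\eta)<1-3\eta$. By (21), each run is alive at age $M$ with probability at least $n^{-\theta(1-3\eta)}$. Hence some run is, except with probability at most $\exp(-n^{\theta\eta}/2)$. By Lemma 6, with probability at least $1-3n^{-2}$,

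$$\max_{j\in I_n}Q(W_j)\ge(1-1/\ell)(1-4\eta)^{3/(2\kappa+2)}\rho_n.$$

Use this rule on the disjoint intervals $I_{2^i}$ for large $i$, with $\eta=\eta_i$ tending to zero slowly enough that the last estimate holds at each stage. At all other free iterations, re-observe. This defines one algorithm with fixed merging conventions. By the Borel–Cantelli lemma it attains equality in (6). ∎

**Proof of Theorem 4.** (i) Apply (1) with $b'=\lceil n/4\rceil$, $b=\lceil n/2\rceil$ and $y=\varepsilon=xn^{-1/\kappa}$. Since $t>2$, $H$ is bounded, and the limit superior of the right side is at most $e^{-cx^\kappa}+Ce^{-cx^2}$. This tends to zero as $x\to\infty$. Finally, $T_n$ has order $n^{(3\kappa+2)/\kappa}$.

(ii) Use the creeping rule. Put $\varepsilon=c_2T_n^{-1/(3\kappa+2)}$ and $k=\lfloor1/(4F(\varepsilon))\rfloor$, so that $\varepsilon\to0$ and $k\to\infty$.

If $n<k$, then with probability at least $3/4$ the point $W_0$ and all draws up to time $n$ have value above $\varepsilon$. Lemma 5 applies.

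If $n\ge k$, then with probability at least $3/4$ all draws in the last $k$ iterations have value above $\varepsilon$. At most $k/8$ of these iterations have $\lambda_j>8T_n/k$. So for large $n$, at least $k/4$ even $j\in(n-k+1,n]$ have $\lambda_j\le8T_n/k$. With probability at least $3/4$, at least $ck$ of these are lucky. The sum in Lemma 5 is then at least

$$ck^{3/2}T_n^{-1/2}\ge c_3\,\varepsilon^{-3\kappa/2}T_n^{-1/2},$$

where $c_3>0$ does not depend on $c_2$. This exceeds $\varepsilon$ when $c_2^{(3\kappa+2)/2}<c_3$.

(iii) Here re-observations occur only when $Z_j=0$, almost surely. With probability tending to one, there is at least one in $[n/4,n/2]$, and there are at most $2\ell$ in $[n/2,n]$. By (9), also with probability tending to one, $|e_j|$ and $|\xi_j|$ are at most $C\sqrt{\ell/\lambda_n}$ throughout $[n/4,n]$.

Use (7) with $j=i$, and then (8), in which $|J_1|\le|J_0|+1$. For all $i\in[n/2,n]$ this gives

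$$Q(W_n)\le Q(W_i^*)+C\ell^{3/2}\lambda_n^{-1/2}\le Q(W_i^*)+Cn^{-1/\kappa}.$$

For large $n$, the probability that no draw in $[n/2,n]$ has value at most $xn^{-1/\kappa}$ is at most $e^{-cx^\kappa}$. Since $T_n$ has order $n^{(\kappa+2)/\kappa}\ell^3$, the assertion follows. ∎
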